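# Circular Flows Govern Higher-Order Directionality in Simplicial Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed Simplicial Neural Networks (Dir-SNNs) tell each simplex which of its facets comes first, second, and so on. We ask when these face indices add anything to the directions of the edges, and in which dimensions. The answer depends on *circular flows*, the closed directed simplicial paths of the complex. We prove that the directed simplicial Weisfeiler–Leman test loses nothing if the indices are erased from every simplex of dimension at least two that has no facet on a circular flow. Conversely, every circular flow in a digraph $D$ yields two digraphs homomorphic to $D$ that the test separates only if it keeps the indices in the dimension of that flow. Hence a class of digraphs closed under homomorphic preimages, whose circular flows reach dimension $f$, needs directionality up to dimension $f$ or $f+1$, and both cases occur. In particular, directionality forms an infinite strict hierarchy, which collapses to edge directions on acyclic digraphs.

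## I. Introduction

Lifting a digraph to its directed flag complex gives a neural network two new resources: higher-order simplices, and an order on the facets of each of them. The second resource is the higher-order directionality of Lecha et al. [1]. It has a price, since a layer that uses every $(1,i,j)$-adjacency needs quadratically many message functions in each dimension. The edges already determine the order of every directed clique, so one may hope that message passing can recover this order unaided. We study when it can.

**Related Works.** Message passing on undirected complexes is measured by the simplicial Weisfeiler–Leman test (SWL) [2]. Its directed version, D-SWL, was introduced in [1] to prove that Dir-SNNs exceed directed graph networks [3]. The closest later results are that semi-simplicial networks exceed both directed graph networks and undirected simplicial networks [4], and that ordered neighborhoods exceed unordered ones on labeled combinatorial complexes [5]. Directed simplicial paths are due to Riihimäki [6] and are developed further in [7]. Circular flows appear in [1] as illustrations.

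Our arguments borrow four ideas: reconstructing a word from its subwords [8], averaging over stable color classes [9], parity gadgets [10], and overlap types of tuples [11].

**Current Gaps.** In the separations of [1] and [4], the baseline lacks either all higher-order simplices or all directions. They therefore do not show whether the direction of a triangle helps a network that already has triangles and directed edges. To our knowledge, this question has not been posed in any dimension, and circular flows have not been connected to it.

**Contribution.**

- ***C1.*** We show that **face indices are needed only next to circular flows**. We also bound the number of rounds needed to recover erased indices, with linear and optimal dependence on the length of simplicial paths.
- ***C2.*** We show that **every circular flow can be exploited**. This determines, within one, the order of directionality of every class closed under homomorphic preimages.
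- ***C3.*** We show that **no dimension can be replaced by the others**, and that digraphs on $n$ vertices can need directionality in dimension $\Omega(n)$.

## II. Background

This section fixes notation for complexes, face maps and simplicial paths.

**Directed Simplicial Complexes.** A *complex* $\mathcal K$ is a finite family of nonempty tuples of distinct vertices, closed under taking nonempty subsequences. A tuple with $n+1$ entries is an $n$-simplex. Simplices may carry features. Our upper bounds hold for arbitrary features, and our lower bounds use constant ones.

**Directed Flag Complexes.** Digraphs are finite and loopless. The directed flag complex of a digraph consists of the tuples $(v_0,\dots,v_n)$ with $v_i\to v_j$ for all $i<j$. We identify a digraph with this complex. A digraph or complex is *oriented* if it has no pair of reciprocal edges.

A *homomorphism* is a vertex map that preserves directed edges. A class of digraphs is *closed under homomorphic preimages* if it contains every digraph with a homomorphism to one of its members. Examples are the acyclic digraphs and the digraphs without directed cycles below a given length.

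**Face Maps.** The facet $d_i\sigma$ omits position $i$ of $\sigma$, and $\sigma$ is then a *coface* of $d_i\sigma$. We write $\deg\rho$ for the number of cofaces of $\rho$. Face maps satisfy
$$d_id_j=d_{j-1}d_i\qquad(i<j).\tag{1}$$

**Circular Flows.** Fix $0\le i<j\le q$. A *simplicial path of type $(i,j)$* is a sequence of $q$-simplices, with repetitions allowed, such that $d_i\alpha_t=d_j\alpha_{t+1}$. This is a path for the lower $(1,i,j)$-adjacency of [1]. It fixes the vertices outside positions $i,\dots,j$ and shifts the others:
$$\alpha_t=(u_0,\dots,u_{i-1},\;v_t,\dots,v_{t+j-i},\;u_{j+1},\dots,u_q).\tag{2}$$

A *circular flow of dimension $q$* is such a path indexed cyclically. For $q=1$ it is a closed directed walk. Let $\ell_q(\mathcal K)$ be the supremum of the number of terms in a simplicial path of $q$-simplices. It is infinite exactly when there is a circular flow of dimension $q$. The *flow dimension* of $\mathcal K$ is the largest dimension of a circular flow, or $0$ if there is none.

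## III. The Order of Directionality

We first define tests that keep only some face indices, and then compare them with D-SWL.

**Motivation.** Symmetrization erases all face indices at once, so the information it loses might be carried by the edges alone. To isolate higher-order directionality, we keep every simplex and erase indices selectively.

**Partial Symmetrization.** Given a set $S$ of simplices, put $\lambda(\sigma,i)=i$ if $\sigma\in S$, and $\lambda(\sigma,i)=*$ otherwise. The test *$S$-SWL* initially colors each simplex by its dimension and features. It then repeats the injective update
$$c^{t+1}(\sigma)=\operatorname{HASH}\Big(c^t(\sigma),\ \{\!\{(\lambda(\sigma,i),c^t(d_i\sigma))\}\!\}_i,\ \{\!\{(\lambda(\tau,i),c^t(\tau)):d_i\tau=\sigma\}\!\}\Big).\tag{3}$$
It *separates* two complexes if, when it is run on their disjoint union, their color histograms differ in some round.

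For a set $R$ of positive integers, $\mathrm{SWL}_R$ keeps the indices of the simplices whose dimension lies in $R$. We write $\mathrm{SWL}_{\le r}$ for $R=\{1,\dots,r\}$. Thus $\mathrm{SWL}_{\le0}$ is SWL after symmetrization, and $\mathrm{SWL}_{\le1}$ also knows the head and tail of each edge. Keeping all indices gives the stable partition of D-SWL (see the Appendix), and we count rounds of D-SWL by rule (3).

The *order of directionality* $\operatorname{ord}(\mathcal C)$ of a class $\mathcal C$ is the least $r$ such that $\mathrm{SWL}_{\le r}$ separates every pair in $\mathcal C$ that D-SWL separates. It is infinite if there is no such $r$.

**Recovering Directions.** Our first result is local, so it applies even when some parts of the complex have circular flows of high dimension.

***Theorem 1.*** *In any complex, let $S$ consist of the edges and the simplices that have a facet on a circular flow. Then $S$-SWL and D-SWL have the same stable partition of the simplices.*

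***Proof.*** See Appendix A.

The idea is that (1) constrains how the facets of a simplex fit together. If their colors fit together in two orders, some colors must circulate, and this circulation lifts to a circular flow. The next result bounds the time needed to find the order.

***Theorem 2.*** *Suppose $\mathcal K$ has no circular flow of dimension $r\ge1$. For every $t$, the coloring of $\mathrm{SWL}_{\le r}$ after $t+2\ell_r(\mathcal K)+\dim\mathcal K$ rounds refines that of D-SWL after $t$ rounds.*

***Proof.*** See Appendix B.

**Exploiting Circular Flows.** There is a converse for flows of every dimension and type.

***Theorem 3.*** *Let $D$ be a digraph with a circular flow of dimension $q$. There are oriented digraphs $G_+$ and $G_-$, both with homomorphisms to $D$, that $\mathrm{SWL}_R$ separates if and only if $q\in R$.*

***Proof.*** See Appendix C.

Three further constructions show that the upper bounds are sharp.

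***Theorem 4.***

*(a) For every $r\ge1$, there are two oriented digraphs of flow dimension at most $r-1$ that are separated by D-SWL, but by no $\mathrm{SWL}_R$ with $r\notin R$.*

*(b) For every $r\ge2$, there are two oriented digraphs on $12r-7$ vertices that are separated by D-SWL, but by no $\mathrm{SWL}_R$ with $r\notin R$.*

*(c) For all $r\ge1$ and $N\ge4$, some acyclic digraph with $\ell_r\le N+r$ has two simplices whose colors differ after two rounds of D-SWL, but agree after $\lfloor N/2\rfloor-1$ rounds of $\mathrm{SWL}_{\le r}$.*

***Proof.*** See Appendix D.

We can now answer the opening question.

***Corollary 1.*** *Let $\mathcal C$ be a nonempty class closed under homomorphic preimages, and let $f\le\infty$ be the supremum of its flow dimensions. Then*
$$f\le\operatorname{ord}(\mathcal C)\le f+1.$$
*Both values occur for every finite $f$.*

***Proof.*** Theorem 3 gives the lower bound. Theorem 2, applied to disjoint unions, gives the upper bound.

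Homomorphisms preserve simplices and circular flows. Hence the digraphs of dimension at most $f$, and those of flow dimension at most $f$, both form classes closed under homomorphic preimages. For $f\ge1$, both contain a directed 3-cycle with all edges toward a transitive tournament on $f-1$ further vertices. This digraph has dimension and flow dimension $f$. The first class has order $f$ because it has no higher simplices. The second has order $f+1$ by Theorem 4(a). ∎

***Corollary 2.*** *On digraphs, $\mathrm{SWL}_R$ is at least as powerful as $\mathrm{SWL}_{R'}$ if and only if $R\supseteq R'$.*

***Proof.*** Keeping more indices refines every round. If $q\in R'\setminus R$, apply Theorem 3. ∎

**Expressiveness of Dir-SNNs.** D-SWL describes the $(k,i,j)$-adjacencies with $k=1$, whereas Dir-SNNs allow every $k$. Recall that $n$-simplices $\sigma,\tau$ are lower $(k,i,j)$-adjacent if some $(n-k)$-simplex $\kappa$ lies in both $d_i\sigma$ and $d_j\tau$. They are upper $(k,i,j)$-adjacent if some $(n+k)$-simplex $\kappa$ has $\sigma\subseteq d_i\kappa$ and $\tau\subseteq d_j\kappa$. Each neighbor $\tau$ sends one message. We allow that message to depend on the multiset of features of all witnesses $\kappa$.

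***Proposition 1.*** *On an oriented complex, every Dir-SNN, with any choice of $(k,i,j)$-adjacencies, assigns equal features to simplices with the same stable D-SWL color.*

***Proof.*** See Appendix E.

In particular, on acyclic digraphs no Dir-SNN separates more than SWL supplied with edge directions.

***Remark.*** Proposition 1 fails with reciprocal edges. Take two directed 2-cycles in one digraph and a directed 4-cycle in another. Add to each a sink that receives an edge from all four vertices. The partition into cycle vertices, sinks, cycle edges, sink edges and triangles is stable and has equal histograms, so D-SWL does not separate them. However, a cycle vertex has two upper $(2,2,2)$-neighbors in the first digraph and three in the second, counting itself.

## IV. Numerical Illustration

We check the gap between the first two orders on an example small enough to count by hand.

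**Dataset.** Take vertices $a_x,b_z$ for $x,z\in\mathbb Z_3$, all edges $a_x\to b_z$, and edges $a_x\to a_{x+\varepsilon}$, where $\varepsilon=\pm1$. For each $(x,z)$, add $(x+z)\bmod 3$ new vertices $u$ with $a_x\to u\to b_z$. Each of the two digraphs has 15 vertices, 30 edges and 18 directed triangles.

**Setup.** We count the triangles $\sigma$ by the pair $(\deg d_1\sigma,\deg d_0\sigma)$, which D-SWL knows after two rounds.

| | (2,3) | (3,4) | (4,2) | (3,2) | (4,3) | (2,4) | (3,1) | (4,1) |
|---|---|---|---|---|---|---|---|---|
| $\varepsilon=+1$ | 3 | 3 | 3 | 0 | 0 | 0 | 3 | 6 |
| $\varepsilon=-1$ | 0 | 0 | 0 | 3 | 3 | 3 | 3 | 6 |

**Discussion.** The rows differ, so D-SWL separates the pair. In contrast, $\mathrm{SWL}_{\le1}$ fails at every depth. This follows from Lemma 3 below, with the group generated by $(x,z)\mapsto(x+1,z-1)$ and the bijection that preserves vertex sets. Triangles and directed edges together therefore do not replace the face indices of triangles.

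## V. Conclusions

Circular flows decide whether higher-order directionality can add expressivity. Away from them, message passing reconstructs the face indices, and supplying the indices only saves rounds. Each flow, in turn, gives rise to inputs on which no number of rounds replaces them. These results concern expressivity and make no claim about ease of training. We leave open a criterion that chooses between $f$ and $f+1$ for a given class, and the corresponding question for the larger family of relations in [4].

## Appendix

All colorings below refine the initial coloring. A coloring is *stable* for a test if one round splits none of its classes. By induction, a stable coloring refines every round of that test.

Call a coloring $c$ *directed-stable in dimension $n\ge1$* if the following hold.

- **(D1)** The color of an $n$-simplex $\sigma$ determines $(c(d_0\sigma),\dots,c(d_n\sigma))$.
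- **(D2)** For every index $i$ and color $\gamma$, the color of an $(n-1)$-simplex $\rho$ determines the number of $\sigma$ of color $\gamma$ with $d_i\sigma=\rho$.

Holding in all dimensions, these conditions express stability under (3) with all indices kept. They also express stability under the D-SWL rule of [1] with all admissible indices. Indeed, the boundary tuple of that rule gives (D1), and its upper adjacency multisets give (D2). Conversely, (D1) and (D2) determine all its arguments.

### A. Proof of Theorem 1

Let $x_0,\dots,x_n$ be words of length $n$, with letters $x_k[0],\dots,x_k[n-1]$. Call this sequence *coherent* if $x_j[i]=x_i[j-1]$ for all $i<j$. By (1), the words $x_k=(g(d_pd_k\sigma))_p$ are coherent for every $n$-simplex $\sigma$ and every function $g$ on $(n-2)$-simplices.

**Lemma 1.** *Let $n\ge2$. Suppose $(x_k)_k$ and $(x_{\pi(k)})_k$ are both coherent, for a permutation $\pi\ne\mathrm{id}$. Then $x_0$ has a repeated letter, or*
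$$\{\!\{x_k[0]:k\ge2\}\!\}=\{\!\{x_k[1]:k\ge2\}\!\}.$$

*Proof.* Suppose the letters of $x_0$ are distinct. We have $x_k[0]=x_0[k-1]$ for $k\ge1$, so $\{0,1\}$ is the only pair of indices whose words begin with the same letter. Coherence of the permuted sequence gives $x_{\pi(0)}[0]=x_{\pi(1)}[0]$. Hence $\pi$ preserves $\{0,1\}$.

If $\pi(0)=0$, then $x_{\pi(k)}[0]=x_0[k-1]=x_k[0]$ for all $k\ge1$, which forces $\pi=\mathrm{id}$. So $\pi(1)=0$, and for $k\ge2$,
$$x_{\pi(k)}[1]=x_{\pi(1)}[k-1]=x_0[k-1]=x_k[0].$$
The claim follows because $\pi$ permutes $\{2,\dots,n\}$. ∎

The second alternative is needed: both $(abc,acb,bca,cba)$ and $(acb,abc,cba,bca)$ are coherent.

For $0\le i<j\le q$, let $\Phi^q_{ij}$ be the directed multigraph on the $(q-1)$-simplices with an arc $d_j\rho\to d_i\rho$ for each $q$-simplex $\rho$. Its walks, read as sequences of arcs, are the simplicial paths of type $(i,j)$.

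**Lemma 2.** *Let $c$ be directed-stable in dimension $q$. Suppose that $q$-simplices $\rho_1,\dots,\rho_m$ satisfy $\{\!\{c(d_i\rho_k)\}\!\}_k=\{\!\{c(d_j\rho_k)\}\!\}_k$ for some $i<j$. Then every simplex with the color of some $\rho_k$ lies on a circular flow.*

*Proof.* For each $k$, spread one unit of mass uniformly over the arcs of $\Phi^q_{ij}$ in the color class of $\rho_k$. By (D1) and (D2), the heads of this unit are uniformly distributed over the class of $d_i\rho_k$, and its tails over the class of $d_j\rho_k$. By the hypothesis, the total mass entering each node equals the mass leaving it. In a nonnegative circulation on a finite multigraph, every arc of positive mass lies on a directed cycle. ∎

*Proof of Theorem 1.* Let $c$ be the stable $S$-SWL coloring. We prove by induction on $n$ that it is directed-stable in dimension $n$. The labels in (3) show that each class of positive dimension lies inside or outside $S$. For a class $\gamma$ inside $S$, stability gives (D1) and (D2) directly.

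*1) Base Case.* All edges lie in $S$.

*2) Inductive Step.* Let $\gamma$ be a class of $n$-simplices outside $S$, with $n\ge2$. Take $\sigma,\tau\in\gamma$. By stability, there is a permutation $\pi$ with $c(d_k\tau)=c(d_{\pi(k)}\sigma)$ for all $k$. We claim that every such $\pi$ is the identity.

Put $x_k=(c(d_pd_k\sigma))_p$. By (D1) in dimension $n-1$, the corresponding words of $\tau$ are the $x_{\pi(k)}$. So both sequences are coherent. Suppose $\pi\ne\mathrm{id}$ and apply Lemma 1. In its first case, Lemma 2 puts $d_0\sigma$ on a circular flow. In its second case, Lemma 2 puts $d_2\sigma,\dots,d_n\sigma$ on circular flows. Both contradict $\sigma\notin S$.

The claim gives (D1) for $\gamma$. Taking $\tau=\sigma$, it also shows that the facets of $\sigma$ have distinct colors. Thus an $(n-1)$-simplex $\rho$ has the same index in all its cofaces of color $\gamma$, and $c(\rho)$ determines that index. By stability, $c(\rho)$ also determines the number of these cofaces. This gives (D2) and completes the induction.

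*3) Reverse Refinement.* We have shown that $c$ refines the stable D-SWL coloring. Conversely, the simplices of any circular flow satisfy the hypothesis of Lemma 2 for that coloring. So the D-SWL color determines whether a simplex lies on a circular flow, and by (D1) whether it lies in $S$. The D-SWL coloring is therefore stable for $S$-SWL and refines $c$. ∎

### B. Proof of Theorem 2

Write $\ell=\ell_r(\mathcal K)$. Call a function $g$ on $(n-1)$-simplices *monotone* if for all $0\le i<j\le n$ there is a real function $\varphi_{ij}$ with
$$\varphi_{ij}(g(d_j\sigma))>\varphi_{ij}(g(d_i\sigma))\quad\text{for every $n$-simplex }\sigma.$$

*1) Heights.* For an $(r-1)$-simplex $\rho$, let $h_{ij}(\rho)\le\ell$ be the maximum length of a walk from $\rho$ in $\Phi^r_{ij}$. The function $g_{r-1}=(h_{ij})_{i<j}$ is monotone. Indices are kept in dimension $r$, so induction on $s$ shows that the color after $2s$ rounds determines $\min(h_{ij},s)$. Hence $g_{r-1}$ is known after $2\ell$ rounds.

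*2) Higher Dimensions.* For $n\ge r$, put $g_n(\sigma)=(g_{n-1}(d_p\sigma))_{p=0}^n$. We show that $g_n$ is monotone if $g_{n-1}$ is. Let $\sigma$ be an $(n+1)$-simplex and $i<j$.

- If $j\ge2$, use $d_0d_k\sigma=d_{\max(k-1,0)}d_0\sigma$. Applying $\varphi_{\max(i-1,0),\,j-1}$ to the first letter of $g_n$ gives the required inequality.
- If $(i,j)=(0,1)$, use $d_nd_k\sigma=d_kd_{n+1}\sigma$ for $k=0,1$, and apply $\varphi_{01}$ to the last letter.

*3) Decoding.* Let $\sigma$ have dimension $n>r$, and put $x_k=g_{n-1}(d_k\sigma)$. These words are coherent. Since $g_{n-2}$ is monotone, $x_0$ has distinct letters and
$$\sum_{k\ge2}\varphi_{01}(x_k[1])>\sum_{k\ge2}\varphi_{01}(x_k[0]).$$
By Lemma 1, no nontrivial permutation of the $x_k$ is coherent. So the $x_k$ are distinct, and their multiset determines their order. Thus $g_n$ is known one round after $g_{n-1}$. The same holds for $n=r$, where indices are kept.

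All the $g_n$ are therefore known after $2\ell+\dim\mathcal K$ rounds. From then on, every erased index is a function of the two incident colors: the index of a facet $\rho$ of $\sigma$ is the position of $g_{n-1}(\rho)$ in $g_n(\sigma)$. Each further round thus simulates one round of D-SWL. ∎

### C. Proof of Theorem 3

All our lower bounds use the following lemma.

**Lemma 3.** *Let a group $\Gamma$ act by automorphisms on complexes $\mathcal K_+$ and $\mathcal K_-$ with constant features. Let $\theta:\mathcal K_+\to\mathcal K_-$ be an equivariant, dimension-preserving bijection of simplices. Suppose that, for every $\sigma$, the sequences of orbits of $(\theta d_k\sigma)_k$ and $(d_k\theta\sigma)_k$ are equal if $\dim\sigma\ne q$, and equal up to order if $\dim\sigma=q$. Then no $\mathrm{SWL}_R$ with $q\notin R$ separates the complexes.*

*Proof.* Color both $\sigma$ and $\theta\sigma$ by the orbit of $\sigma$. The histograms agree, so it suffices to prove stability.

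By hypothesis, all simplices in a class $\gamma$ have the same labeled multiset of facet colors. Let $\mu$ be the multiplicity in it of a pair $(\lambda,\delta)$. In either complex, the class $\delta$ is a single orbit. By double counting, each of its members has exactly
$$\mu\,|\gamma\cap\mathcal K_\pm|\,/\,|\delta\cap\mathcal K_\pm|$$
cofaces of color $\gamma$ with label $\lambda$. This number is the same for both signs. ∎

*Proof of Theorem 3.* Write the flow as in (2), with $t\in\mathbb Z_N$ and $w=j-i$. By repeating it, we may assume that $w\mid N$ and $N>3w$.

*1) Construction.* Let $T$ have a *position* node for each $t\in\mathbb Z_N$ and a *hub* node $\hat u_k$ for each of the $q-w$ fixed vertices $u_k$. Its edges run from earlier to later entries of the tuples
$$\beta_t=(\hat u_0,\dots,\hat u_{i-1},\;t,\dots,t+w,\;\hat u_{j+1},\dots,\hat u_q).$$
The map $t\mapsto v_t$, $\hat u_k\mapsto u_k$ is a homomorphism to $D$. Since $N>3w$, the digraph $T$ is oriented and each of its cliques lies in some $\beta_t$. Call the edges $t\to t+w$ *long*. A simplex contains at most one long edge.

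For $\varepsilon=\pm1$, the *core* of $G_\varepsilon$ has vertex set $V(T)\times\mathbb Z_3$. We call the second coordinate the *value*. Over a long edge, put the three edges $(t,x)\to(t+w,x+\varepsilon)$, also called long. Over any other edge of $T$, put all nine edges.

A *window* is a core simplex over some $d_j\beta_t=d_i\beta_{t-1}$. It has one vertex over each hub and one over each residue class of positions modulo $w$. Its *weight* $y\in\{0,1,2\}$ is the sum of its values modulo 3.

For each window $\rho$, add $y(\rho)$ *marker* vertices. Join each marker only to the vertices of $\rho$, directing the edges so that inserting it into $\rho$ at index $j$ gives a simplex. Mapping the markers of a window over $d_j\beta_t$ to $t+w$ extends the projection to a homomorphism $G_\varepsilon\to T$.

*2) Separation When $q\in R$.* A window has two core cofaces, so $\deg\rho=2+y(\rho)$. Every core $q$-simplex satisfies
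$$y(d_i\sigma)\equiv y(d_j\sigma)+\varepsilon\pmod 3.$$
A $q$-simplex containing a marker has $\deg d_i\sigma=1$. Hence $(\deg d_j\sigma,\deg d_i\sigma)=(2,3)$ occurs in $G_+$ and not in $G_-$. Two rounds detect this.

*3) Symmetries.* A *translation* adds $z(v)\in\mathbb Z_3$ to the values over each node $v$ of $T$, where $z(t+w)=z(t)$ and $z$ sums to zero over a window. Let $\Gamma$ be generated by the translations and the shift $t\mapsto t+1$. It preserves both cores and all weights. It therefore acts on $G_\pm$, sending the $k$-th marker of a window to the $k$-th marker of its image. We use two facts.

- **(O1)** Windows of equal weight lie in one orbit. After a shift, their values differ by a translation.
- **(O2)** Two core simplices of $G_\varepsilon$ with fewer than $q$ vertices, lying over the same simplex of $T$, lie in one orbit. They miss a hub or a residue class, and $z$ can be chosen there to make its sum zero.

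*4) Failure When $q\notin R$.* Let $\theta$ fix the simplices without a long edge, which include all simplices with a marker. In any other simplex, let $\theta$ exchange the values at the two ends of the long edge. This is an equivariant bijection from the simplices of $G_+$ to those of $G_-$.

We have $\theta d_k\sigma=d_k\theta\sigma$ unless $d_k$ removes an end of a long edge. In that case, if $\dim\sigma<q$, the two simplices lie in one orbit by (O2). If $\dim\sigma=q$, then $\theta$ exchanges the weights of the windows $d_i\sigma$ and $d_j\sigma$, so by (O1) it exchanges their orbits. There are no simplices of higher dimension, and Lemma 3 applies. ∎

### D. Proof of Theorem 4

For $r=1$, part (a) is witnessed by the out-star and the in-star with two leaves. For the rest of (a), and for (b), let $m=r-1\ge1$.

Both constructions have disjoint vertex sets $A,B_1,\dots,B_m$, and the second digraph is obtained from the first by reversing the edges inside $A$. In both, every simplex with more than one vertex in $A$ has the form $(a,a',b_P)$. Here $P\subseteq\{1,\dots,m\}$, and $b_P$ lists one vertex from each $B_p$ with $p\in P$.

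Let $\theta$ be the bijection that preserves vertex sets. Lemma 3 applies with $q=r$ as soon as a group acting on both digraphs satisfies
$$(a,b_P)\text{ and }(a',b_P)\text{ lie in one orbit whenever both are simplices and }|P|<m.\tag{4}$$

**Part (a).**

*1) Construction.* Let each $B_p$ have five vertices, with all edges from $B_p$ to $B_{p'}$ for $p<p'$. Let $A$ be the set of tuples $a=(a_1,\dots,a_m)$ of injections $a_p:\mathbb Z_3\to B_p$. Direct an edge from $a$ to every vertex in their images. For $b=(b_1,\dots,b_m)$ with $b_p\in\operatorname{im}a_p$, define
$$y(a,b)=\sum_p a_p^{-1}(b_p)\in\mathbb Z_3.$$
In the first digraph, put $a\to a'$ if $\operatorname{im}a_p\cap\operatorname{im}a'_p$ is a single vertex $b_p$ for every $p$, and $y(a,b)=0\ne y(a',b)$.

Three mutually adjacent vertices of $A$ would give three disjoint 2-subsets of $B_1$, namely the complements of their images. This is impossible, so the simplices have the stated form and the dimension is $r$.

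*2) Symmetries.* Let $\Gamma$ be generated by the permutations of each $B_p$ and the substitutions $a_p(x)\mapsto a_p(x+z_p)$ with $\sum_pz_p=0$. It preserves $y$, and hence both digraphs. If $|P|<m$, a substitution makes $a_p^{-1}(b_p)=0$ for all $p\in P$. Permutations fixing $b_P$ are transitive on the tuples $a$ with this property. This proves (4).

*3) Separation.* Fix a simplex $(a,b)$ with $b$ of length $m$. Exactly $6^m$ tuples $a'$ have images that meet those of $a$ precisely in $b$. Each value of $y(a',b)$ occurs $M=6^m/3$ times among them. So $\deg(a,b)$ is $2M$ if $y(a,b)=0$, and $M$ otherwise. Every $r$-simplex thus has $\deg d_1\sigma=2M$ in the first digraph and $\deg d_1\sigma=M$ in the second.

*4) Flow Dimension.* By (2), the moving vertices of a circular flow lie on a closed directed walk, so they belong to $A$. A flow of dimension $r$ would therefore have type $(0,1)$ and a fixed tuple $b$. Each moving vertex $a$ would be both a head and a tail, forcing $y(a,b)$ to be both zero and nonzero. So there is no such flow.

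**Part (b).**

*1) Construction.* Let $A,B_1,\dots,B_m$ be copies of $\mathbb Z_3$, and let $C_1,\dots,C_m$ be copies of $\mathbb Z_3^2$. Add two sinks, for a total of $12m+5=12r-7$ vertices. The edges are:

- $a\to a+\varepsilon$ inside $A$, where $\varepsilon=\pm1$;
- all edges from $A$ to each $B_p$, and from $B_p$ to $B_{p'}$ for $p<p'$;
- $a\to(a,s')$ from $A$ to $C_1$, and $(s,s')\to(s',s'')$ from $C_p$ to $C_{p+1}$;
- $b\to(s,s+b)$ from $B_p$ to $C_p$, and all edges from $B_p$ to $C_{p'}$ for $p'\ne p$;
- edges from $(s,s')\in C_m$ to the first $s'\in\{0,1,2\}$ of the two sinks.

The 3-cycle $A$ is not a simplex, and no vertex of any $C_p$ has two neighbors in $A$. So the simplices have the stated form.

*2) Symmetries.* Given $z_0+\dots+z_m=0$, add $z_0$ on $A$, add $z_p$ on $B_p$, and add $(z_0+\dots+z_{p-1},\,z_0+\dots+z_p)$ on $C_p$. These automorphisms give (4): take $z_0=a'-a$, take $z_p=-z_0$ for one $p\notin P$, and set the rest to zero.

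*3) Separation.* Consider the stable D-SWL coloring of the disjoint union. It recognizes $A$ as the set of vertices where arbitrarily long walks start. Outside $A$, it recognizes $\bigcup_pB_p$ and $C_1$ by their three and one in-neighbors in $A$, respectively. It recognizes $C_{p+1}$ as the set of out-neighbors of $C_p$.

For $b=(b_1,\dots,b_m)$, the simplex $(a,b)$ has a unique coface $(a,b,c_1)$ with $c_1\in C_1$. For $p<m$, the facet $(b,c_p)$ in turn has a unique coface $(b,c_p,c_{p+1})$ with $c_{p+1}\in C_{p+1}$. The last vertex $c_m$ has out-degree $(a+\sum_pb_p)\bmod3$. By (D1) and (D2), the color of $(a,b)$ determines this sum. The color of $(a,a',b)$ therefore determines $a'-a=\varepsilon$.

**Part (c).** Take the digraphs $G_\pm$ of Appendix C with $q=r+1$, type $(0,1)$ and the given $N$. Identify their hub vertices, and delete the edges from position $N-1$ to position $0$. The result is acyclic. Its directed paths have at most $N+r+1$ vertices, so $\ell_r\le N+r$ by (2).

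Let $c$ be the coloring of $G_+\sqcup G_-$ from the proof of Lemma 3, which is stable for $\mathrm{SWL}_{\le r}$. It agrees on the identified simplices. Give each marker the position of its window. Define the *margin* of a simplex as the minimum of $\min(t,N-1-t)$ over the positions $t$ of its non-hub vertices, or $\infty$ if it has none.

We claim that simplices with the same $c$-color and margins at least $s$ have the same color after $s$ rounds. The case $s=0$ is immediate. Simplices of equal $c$-color that consist only of hub vertices are related by a translation. Translations remain automorphisms, so these simplices agree in every round. Any other simplex of margin at least $s\ge1$ has the same facets and cofaces as in $G_\pm$, all of margin at least $s-1$. The claim follows by induction from the stability of $c$.

Finally, let $\sigma$ be a core $q$-simplex of $G_+$ on positions $\lfloor N/2\rfloor-1$ and $\lfloor N/2\rfloor$, with $y(d_1\sigma)=0$. Then $\sigma$ and $\theta\sigma$ have the same $c$-color and margin $\lfloor N/2\rfloor-1$. Their pairs $(\deg d_1,\deg d_0)$ are $(2,3)$ and $(3,2)$, so D-SWL distinguishes them in two rounds. ∎

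### E. Proof of Proposition 1

Let $c$ be the stable D-SWL coloring, and write $\sigma_I$ for the face of $\sigma$ on a nonempty index set $I$. Iterating (D1) and (D2) shows that $c(\sigma)$ determines:

- each color $c(\sigma_I)$;
- for each $J$, the number of simplices $\tau$ of each color with $\tau_J=\sigma$.

By induction on layers, it suffices to prove the following for each adjacency: $c(\sigma)$ determines the multiset, over the neighbors $\tau$, of the pairs formed by $c(\tau)$ and the multiset of witness colors. Boundary and coboundary messages are already covered by (D1) and (D2). Since the complex is oriented, two simplices always order their common vertices in the same way.

*1) Lower Adjacencies.* If $\sigma$ and $\tau$ intersect, their *overlap type* is the increasing bijection $I\to J$ between the indices of their common vertices. This type and $c(\sigma)$ determine whether they are adjacent, and the multiset of witness colors.

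For each color, $c(\sigma)$ determines the number of $\tau$ of that color with $\tau_J=\sigma_I$. These are exactly the $\tau$ whose overlap type extends $I\to J$. By downward induction on $|I|$, the number with each exact type is also determined.

*2) Upper Adjacencies.* If $\sigma$ and $\tau$ lie in a common simplex, their union spans a unique simplex $\rho$. Such $\tau$ correspond bijectively to the triples $(\rho,I,J)$ with $\rho_I=\sigma$, $|J|=|I|$, and $I\cup J$ the full index set of $\rho$, by $\tau=\rho_J$. The color $c(\sigma)$ determines the number of triples with each value of $(c(\rho),I,J)$, and this value determines $c(\tau)$.

The witnesses are the simplices $\kappa$ of the prescribed dimension with $\kappa_M=\rho$, where the increasing enumeration of $M$ maps $I$ to a set avoiding $i$ and $J$ to a set avoiding $j$. The set $M$ is unique for each witness. Hence $(c(\rho),I,J)$ determines the multiset of witness colors, and in particular whether there is a witness. ∎
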